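# Unconditional Guidance and Zipf's Law: Exact Rare-Token Exponents for Language Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based language models (LMs) generate text by solving a deterministic ODE, so they have no categorical draw to which a temperature can be applied. One substitute, used in ConvergeFlow, is *unconditional guidance*, which multiplies the score by $1+\omega$. We determine what it does to rare tokens. For the exact data predictor, nearly orthogonal embeddings and weakly dependent positions, we prove matching upper and lower bounds on the log-probability of generating a given rare token. The answer is a one-dimensional variational formula. When guidance is eventually switched off, Zipf's law with exponent $a$ becomes Zipf's law with exponent $a'$, where
$$a'(a'-1)=N\,a(a-1)$$
and $N$ is an explicit function of the schedule. For orthonormal embeddings, a constant strength $\omega\in(0,1)$ destroys the power law: the token of rank $k$ receives probability $\exp(-(c+o(1))(\log k)^{2/(2-\omega)})$, with an explicit constant $c$. The proofs rest on an exact identity for the density of the guided flow.

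## 1 Introduction

Diffusion models (Ho et al., 2020) and flow matching (Lipman et al., 2023) generate data by transporting Gaussian noise along a learned vector field. Once tokens are mapped to vectors, the same construction generates text (Dieleman et al., 2022; Gulrajani and Hashimoto, 2023; Lee et al., 2026).

A language model needs a way to exchange diversity for quality. Autoregressive models use a temperature $T$, which raises each next-token probability to the power $1/T$ and renormalizes. A flow draws all of its randomness at the start, and must be steered through its dynamics instead.

ConvergeFlow (Li et al., 2026) offers three steering mechanisms. Unconditional guidance is the one that needs no conditioning signal: it lengthens each step along the score. In the experiments of that paper it lowers both generative perplexity and unigram entropy, so it changes word frequencies. The accompanying theory concerns whether the unguided flow reaches a token. It does not describe which tokens are reached.

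Word frequencies follow a power law, and most of a vocabulary lies in its tail. This leads us to ask:

> *With what probability does an unconditionally guided flow produce a rare word? Does guidance act as a temperature, and does Zipf's law survive it?*

### 1.1 Contributions

We answer these questions for the exact data predictor in continuous time.

- *An exact identity.* After a change of variables, guidance multiplies the velocity by an explicit factor $N\ge1$. The likelihood ratio between the guided state and the noised data then evolves by a formula containing no derivative of the predictor (Proposition 1). This holds for every sequence distribution and all unit-norm embeddings.

- *The probability of a rare token.* Theorem 1 gives its logarithm to first order. The unigram law need not have a parametric form, positions may be dependent, and an embedding dimension much larger than $\log V$ suffices.

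- *The effect on Zipf's law.* Transient guidance changes the Zipf exponent by a quadratic rule (Corollary 1). Both schedules of ConvergeFlow, at strength below one and with orthonormal embeddings, produce a tail lighter than every power law (Theorem 2).

### 1.2 Related work

**Score rescaling and temperature.** Rescaling the score or the initial noise is an established heuristic for continuous LMs (Dieleman et al., 2022; Gulrajani and Hashimoto, 2023). Batzolis et al. (2026) use score rescaling and caution that it is not known to produce a power of the sequence probability. The closest analysis is by Xu et al. (2025), who design a rescaling that narrows the components of a well-separated Gaussian mixture while aiming to keep their weights. Goyal and Yadav (2026) study the mismatch between tempering and diffusion. Skreta et al. (2025) reach tempered targets by reweighting particles, and Oba et al. (2026) build temperature into the flow and its training. We instead compute the weights that the uncorrected sampler gives to rare atoms. We know of no earlier result that does so.

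**Theory for guidance.** Wu et al. (2024) and Chidambaram et al. (2024) analyze guidance toward a class in mixture models. There the drift contains a classifier gradient, which is absent here.

**Flows toward finite sets.** Wan et al. (2025) and Pierret et al. (2026) describe the trajectories and basins of the unguided flow. Biroli et al. (2024) connect diffusion on a finite dataset to the random energy model of Derrida (1981). The function $G$ below is the free energy of a weighted version of that model.

## 2 Background

### 2.1 Language flows

Let $p$ be a law on $[V]^L$, and let $e_1,\dots,e_V\in\mathbb R^d$ be distinct unit vectors. The embedded sequence $x_\star$ is corrupted as $x_t=\alpha_tx_\star+\sigma_tz$, with $z$ standard Gaussian. We use the coordinates $s=\alpha_t/\sigma_t$ and $y=x_t/\sigma_t$.

With $\theta=sy$, the posterior of a sequence $\mathbf j$ is proportional to $p(\mathbf j)\exp(\sum_i\langle\theta^{(i)},e_{j_i}\rangle)$. Write $w^{(i)}_j(\theta)$ for its marginal at position $i$. The minimizer of the mean squared error is the embedding-weighted predictor
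$$m^{(i)}(\theta)=\sum_jw^{(i)}_j(\theta)\,e_j .$$

Fix a reference unigram law $\pi_1\ge\dots\ge\pi_V>0$. We measure coherence and dependence by
$$\rho=\max_{j\ne j'}|\langle e_j,e_{j'}\rangle|,\qquad \kappa=\max_{\mathbf j}\Big|\log\frac{p(\mathbf j)}{\pi_{j_1}\cdots\pi_{j_L}}\Big|.$$
Random unit vectors have $\rho=O(\sqrt{\log V/d})$ with high probability. For fixed $L$, the quantity $\kappa$ is bounded for any hidden Markov or topic model whose emission laws are within a fixed factor of $\pi$.

### 2.2 Unconditional guidance

In continuous time, the guided update of Li et al. (2026) is $\mathrm d(x_t/\alpha_t)=(1+\omega)(y-sm)\,\mathrm d(1/s)$. Equivalently,
$$\frac{\mathrm dy}{\mathrm ds}=(1+\omega(s))\,m(sy)-\frac{\omega(s)}{s}\,y,\qquad y(s_0)=\lambda_0Z,\tag{1}$$
where $Z$ is standard Gaussian. Allowing $\lambda_0\in(0,1]$ also covers shrinking the initial noise. We assume that $\omega\ge0$ is piecewise continuous, that $\sup\omega<1$, and that $\omega(s)/s$ is integrable near $s_0\ge 0$.

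The *standard* schedule of ConvergeFlow is $\omega\equiv\omega_0$, with $s_0>0$. Its *time-adaptive* schedule is $\omega(s)=\omega_0s/(1+s)$.

Our object is the probability that a given position, say the first, ends at token $k$:
$$q_k=\mathbb P\{y^{(1)}(s)/s\to e_k\text{ as }s\to\infty\}.$$
When $\kappa<\infty$, this event is the same as $w^{(1)}_k\to1$. One direction follows from the form of the posterior. The other follows from $\mathrm d(y/s)/\mathrm d\log s=(1+\omega)(m-y/s)$.

## 3 Rare tokens under guidance

### 3.1 Framework and density identity

Define
$$\lambda(s)=\lambda_0\exp\Big(-\int_{s_0}^s\frac{\omega(r)}r\,\mathrm dr\Big),\qquad b=s\lambda(s),\qquad N=\frac{1+\omega}{(1-\omega)\lambda^2}\ge1 .$$
The variable $b$ increases from $b_0=s_0\lambda_0$ to infinity, and we use it as time. All proofs are in Appendix A.

**Proposition 1.** *The state $U_b=y/\lambda$ satisfies*
$$\frac{\mathrm dU_b}{\mathrm db}=N(b)\,m(bU_b),\qquad U_{b_0}=Z.\tag{2}$$
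*Let $Q_b$ be the density of $U_b$, and let $P_b$ be that of $bx_\star+z$. Along every trajectory,*
$$\frac{\mathrm d}{\mathrm db}\log\frac{Q_b(U_b)}{P_b(U_b)}=(N(b)-1)\big(\langle U_b,m(bU_b)\rangle-Lb\big).\tag{3}$$

### 3.2 The rare-token law

For independent standard Gaussians $\xi_j$, set
$$G(b)=\mathbb E\log\sum_j\pi_je^{b\xi_j}.$$
This function is convex and vanishes at zero. Gaussian integration by parts gives $0\le G'(b)\le b$ for $b\ge0$. For $\ell>0$, define
$$D(b)=\int_{b_0}^b(N(r)-1)(r-G'(r))\,\mathrm dr,\qquad \zeta(b)=\frac{\ell+G(b)}b,$$
$$J(\ell)=\ell+\inf_{b>b_0}\Big\{D(b)+\tfrac12\big(\zeta(b)-b\big)_+^2\Big\}.\tag{4}$$

**Theorem 1 (Rare-token probabilities).** *Fix $L$ and $N_1$. Consider a sequence of models, schedules and tokens $k$ with $V\to\infty$ and $\ell=\log(1/\pi_k)\to\infty$. Assume that $b_0$ stays bounded, that $N\le N_1$, and that*
$$\rho\to0,\qquad\kappa=o(\ell),\qquad\log(1/\pi_n)=o(\ell)\ \text{ for every fixed }n.\tag{5}$$
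*Then*
$$\log(1/q_k)=J(\ell)+o(\ell).$$
*Moreover, $\ell\le J(\ell)\le\sqrt{N_1}\,\ell$ for large $\ell$.*

The last condition in (5) is automatic when $\pi$ is the truncation of a fixed positive law on $\mathbb N$.

To interpret the formula, take $b_0=0$. Where $\zeta(b)\ge b$, the quantity minimized in (4), including the term $\ell$, equals
$$\int_0^bN(r)(r-G'(r))\,\mathrm dr+\tfrac12\zeta(b)^2 .$$
The first term is the cost of keeping the position undecided among many competitors until time $b$. The second is the cost of a noise coordinate large enough for token $k$ to overtake them at that time. Guidance raises only the first cost.

We say that $\pi$ has *Zipf exponent* $a\in(1,\infty]$ if it is the normalized restriction to $[V]$ of a fixed, positive, nonincreasing law $\pi^\infty$ on $\mathbb N$ with $\log(1/\pi_j^\infty)/\log j\to a$.

**Corollary 1 (Transient guidance).** *Let $\pi$ have Zipf exponent $a$. Fix $L$ and a schedule that vanishes for large $s$, and put $N_\infty=\lambda(\infty)^{-2}$. Let $k\to\infty$ with $k\le V$, $\rho\to0$ and $\kappa=o(\ell)$. If $a<\infty$, then*
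$$q_k=k^{-a'+o(1)},\qquad\text{where } a'>1\text{ solves }\ a'(a'-1)=N_\infty\,a(a-1).$$
*If $a=\infty$, then $q_k=\pi_k^{\sqrt{N_\infty}+o(1)}$.*

**Comparison with other sampling rules.**

- *Temperature sampling.* On tails lighter than every power law, guidance acts as the temperature $\lambda(\infty)$. On heavy tails it is much weaker. For $a=1.1$ and $\lambda(\infty)=1/2$, it gives $a'\approx1.33$, whereas temperature $1/2$ gives $2.2$.

- *Best-of-$N$ sampling.* Keeping the highest-ranked of $N_\infty$ independent draws gives $a'-1=N_\infty(a-1)$. Corollary 1 agrees with this rule to first order as $a\downarrow1$.

- *Two tokens.* Take $L=1$, $V=2$, $\omega=0$ and $s_0=0$, so that $N=\lambda_0^{-2}$. The initial states leading to token 2 form a half-space of standard Gaussian measure $\pi_2$. Hence $q_2=\pi_2^{N+o(1)}$, whereas Theorem 1 allows an exponent of at most $\sqrt N$. The presence of many competitors is therefore essential, and it helps rare tokens.

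### 3.3 Persistent guidance

For the two schedules of ConvergeFlow, $N(b)$ grows as a power of $b$. Formula (4) still gives the answer.

**Theorem 2 (Persistent guidance).** *Fix $L$. Let the embeddings be orthonormal, let $\kappa$ be bounded, and let $\pi$ have Zipf exponent $a<\infty$. Fix $\omega_0\in(0,1)$, $s_0$ and $\lambda_0=1$. Put $\varsigma=s_0$ for the standard schedule and $\varsigma=1+s_0$ for the time-adaptive one. As $k\to\infty$ with $k\le V$,*
$$\log\frac1{q_k}\sim\frac{2-\omega_0}2\Big(\frac{1+\omega_0}{1-\omega_0}\cdot\frac{a-1}a\Big)^{\frac{1-\omega_0}{2-\omega_0}}\Big(\frac{a\log k}{\varsigma^{\omega_0}}\Big)^{\frac2{2-\omega_0}}.$$

The power of $\log k$ exceeds one for every $\omega_0>0$, so no positive temperature reproduces this tail. The time-adaptive schedule changes only the constant.

## 4 Discussion

Unconditional guidance has no single equivalent temperature, because its effect on a rare token depends on the competing tokens through $G$.

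Our results are asymptotic and have three main limits. First, they concern the tail, and do not determine the probabilities of frequent tokens or the generative perplexity. Second, they assume the exact predictor and continuous time. Third, condition (5) excludes clustered embeddings and contexts that change the probability of a rare word by a polynomial factor. Proposition 1 remains valid in those two settings, but we do not know the resulting exponents.

## A Proofs of the theorems and proposition

Throughout, $\varphi$ is the standard Gaussian density in the appropriate dimension and $\xi\sim\mathcal N(0,1)$. We use three standard facts.

- If $F$ is $K$-Lipschitz, then $F(Z)-\mathbb EF(Z)$ is sub-Gaussian with variance proxy $K^2$ (Boucheron et al., 2013).
- $\mathbb E\max_{i\le j}\xi_i\ge\sqrt{2\log j}-C$ for a universal constant $C$.
- If centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\log\sum_jc_je^{X_j}\le\mathbb E\log\sum_jc_je^{Y_j}$ for positive $c_j$. This is the interpolation step in the proof of the Sudakov–Fernique inequality (Chatterjee, 2005).

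### A.1 Proof of Proposition 1

We have $sy=bU$, $\mathrm db/\mathrm ds=(1-\omega)\lambda$ and $\mathrm dU/\mathrm ds=(1+\omega)m/\lambda$. This gives (2).

The field in (2) is bounded and smooth in $U$, so its flow is a diffeomorphism. Its divergence is $Nb$ times the trace of the posterior covariance, which is $L-\|m\|^2$. Liouville's formula, as used by Chen et al. (2018), yields
$$\tfrac{\mathrm d}{\mathrm db}\log Q_b(U_b)=-Nb(L-\|m\|^2).$$
Since $P_b(u)=\varphi(u)\,\mathbb Ee^{b\langle u,x_\star\rangle-Lb^2/2}$, we also have
$$\tfrac{\mathrm d}{\mathrm db}\log P_b(U_b)=(1-N)\langle U_b,m\rangle+Nb\|m\|^2-Lb.$$
Subtracting proves (3). ∎

### A.2 Proof of Theorem 1

The proof has five steps. The first four are non-asymptotic and are reused for Theorem 2.

#### Step 1: Notation and basic inequalities

Here $C$ denotes constants depending only on $L$, and $\epsilon>0$ is below a small constant depending only on $L$. Given a horizon $B$ and a bound $\bar N\ge\sup_{[b_0,B]}N$, put
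$$n=\lceil\bar N\epsilon^{-6}\rceil,\quad M=\bar NB/\epsilon,\quad h=\epsilon B,\quad\delta=\epsilon^2B^2,\quad\mathcal E=\epsilon\bar NB^2 .$$
Call $B$ *admissible* if
$$b_0\le\epsilon B,\quad n\le V,\quad\kappa+\log(1/\pi_n)\le\epsilon^5B^2,\quad\epsilon\log n\le1,\quad\rho n^3\le1 .$$
We assume this in Steps 1–4. Since $\pi_n\le1/n$, it implies
$$\log n\le\epsilon^5B^2,\qquad B\ge\epsilon^{-5/2},\qquad M\le\mathcal E,\qquad\rho M\le M/n\le\epsilon^5B .$$

For $v\in\mathbb R^d$ and $b\in\mathbb R$, let $g(b;v)=\log\sum_j\pi_je^{b\langle v,e_j\rangle}$. When working at one position, we drop its superscript and write
$$u_j(r)=\langle U_r,e_j\rangle,\quad\bar u(r)=\sum_jw_j(r)u_j(r),\quad c_j(r)=\int_{b_0}^rNw_j,\quad f(r)=g(r;U_r).$$
Thus $U_r=Z+\sum_jc_j(r)e_j$, with $\sum_jc_j(r)\le\bar NB$ for $r\le B$.

By the definition of $\kappa$,
$$\big|\log w_j(r)-\log\pi_j-ru_j(r)+f(r)\big|\le2\kappa.\tag{6}$$
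Hence $\mathsf{KL}(w(r)\|\pi)\le r\bar u(r)-f(r)+2\kappa$. The Gibbs variational principle then gives, for all $b$ and $v$,
$$g(b;v)\ge f(r)+b\langle v,m(r)\rangle-r\bar u(r)-2\kappa.\tag{7}$$
In particular,
$$(b-r)\,\bar u(r)\le g(b;U_r)-f(r)+2\kappa.\tag{8}$$
Finally, integrating (3) from $Q_{b_0}=\varphi$ gives
$$\Big|\log Q_b(U_b)-\sum_{i=1}^L\big(\log\varphi(U_b^{(i)})+\Theta^{(i)}\big)\Big|\le2\kappa,\tag{9}$$
where at each position
$$\Theta=f(b)-f(b_0)+\int_{b_0}^b\big[(N-1)\bar u-Nr\big]\mathrm dr .$$

#### Step 2: Gaussian estimates

We need a version of $g$ that a few tokens cannot change. Define
$$g_n(b;v)=\max_\nu\Big\{b\sum_j\nu_j\langle v,e_j\rangle-\mathsf{KL}(\nu\|\pi)\Big\},$$
where $\nu$ ranges over probability vectors with $\max_j\nu_j\le1/n$. Gaining concentration by spreading over many nearly orthogonal states is an idea from spin glass theory (Subag, 2018).

**Lemma 1.** *Let $b\ge0$.*

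*(a) We have $g_n\le g$. With its $n$ largest terms deleted, the sum $\sum_j\pi_je^{b\langle v,e_j\rangle}$ is at most $e^{g_n(b;v)}$.*

*(b) Adding $\sum_ja_je_j$ to $v$ changes $g_n(b;v)$ by at most $(2b/n)\sum_j|a_j|$. Also, $g_n(b;\cdot)$ is $b\sqrt{2/n}$-Lipschitz.*

*(c) For $b\le3B$, we have $|\mathbb Eg_n(b;Z)-G(b)|\le C\delta$.*

*Proof.* (a) The first claim is the Gibbs principle. For the second, call the terms $T_j$ and let $T$ be the $n$-th largest. The vector $\nu_j\propto\min(T_j,T)$ is feasible, and its objective is at least $\log\sum_j\min(T_j,T)$.

(b) For feasible $\nu$, the vector $m_\nu=\sum_j\nu_je_j$ satisfies $|\langle m_\nu,e_j\rangle|\le1/n+\rho\le2/n$ for every $j$. Consequently $\|m_\nu\|^2\le2/n$.

(c) Compare $b\langle Z,e_j\rangle$ with $b\sqrt{1\pm\rho}\,\xi_j$ and use $G'(r)\le r$. This gives
$$|\mathbb Eg(b;Z)-G(b)|\le\rho b^2/2,\tag{10}$$
which proves the upper bound. The same comparison applies to any sub-sum.

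For the lower bound, split $[V]$ into residue classes modulo $n$. Let $g^{[r]}$ and $G^{[r]}$ be the analogues of $g$ and $G$ for class $r$. Averaging the Gibbs measures of the classes shows that $g_n\ge n^{-1}\sum_rg^{[r]}$.

It remains to show $G^{[r]}\ge G-C\delta$. Split each class sum in the definition of $G$ into its first term and its remainder. Since $\pi$ is nonincreasing, each of these at most $2n$ pieces is stochastically dominated by $1/\pi_n$ times the sum for class $r$. Their logarithms are $b$-Lipschitz in $(\xi_j)$. The sub-Gaussian maximal inequality gives
$$G\le G^{[r]}+\log(2n/\pi_n)+b\sqrt{2\log(2n)}\le G^{[r]}+C\delta.\qquad∎$$

Next we control unusually large coordinates. Set
$$t_j=\sqrt{2(1+\epsilon^2)\log j+\epsilon^4B^2},\qquad\Xi(v)=\max_A\frac12\sum_{j\in A}\big(\langle v,e_j\rangle^2-t_j^2\big).$$
Here $A$ ranges over sets of at most $2n$ indices, possibly empty, on which $t_j<\langle v,e_j\rangle\le t_j+3M$. Write $v^\perp=v-\langle v,e_k\rangle e_k$.

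Let $\mathcal G$ be the event that the seed $Z$ at every position has the following properties:

1. $|g_n(b;Z)-G(b)|\le C\delta$ for all $b\in[0,2B]$.
2. Fewer than $n$ indices have $\langle Z,e_j\rangle>t_j$, and none has $\langle Z,e_j\rangle>t_j+M$.
3. $|\langle Z,e_k\rangle|\le M$ and $g(\pm2B;Z)\le BM$.

**Lemma 2.**

*(a) For all $j$ and $0\le b\le2B$, we have $\log\pi_j+bt_j\le G(b)+C\delta$.*

*(b) Both $\mathbb Ee^{\Xi(Z)}$ and $\mathbb Ee^{\Xi(Z^\perp)}$ are at most $2$.*

*(c) $\mathbb P(\mathcal G^c)\le e^{-BM/2}$.*

*Proof.* (a) If $\log j\ge16B^2$, the left side is negative because $\pi_j\le1/j$. Otherwise $t_j\le\sqrt{2\log j}+C\epsilon^2B$, and we use $G(b)\ge\log\pi_j+b\,\mathbb E\max_{i\le j}\xi_i$.

(b) Fix $A$ with $|A|\le2n$. In the case of $Z^\perp$ we may assume $k\notin A$. The covariance of the coordinates in $A$ has eigenvalues within $\chi=4n\rho\le4\epsilon^{12}/\bar N^2$ of one. Their density is therefore at most $\prod_{j\in A}e^{-(1-\chi)x_j^2/2}$. Moreover,
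$$\Sigma:=\sum_j\int_{t_j}^{t_j+3M}e^{(x^2-t_j^2)/2-(1-\chi)x^2/2}\,\mathrm dx\le3Me^{9\chi M^2}\sum_je^{-(1-2\chi)t_j^2/2}\le e^{-\epsilon^4B^2/4}.$$
The last step uses $\chi M^2\le4\epsilon^{10}B^2$, $\sum_jj^{-1-\epsilon^2/2}\le3\epsilon^{-2}$ and $\epsilon^4B^2\ge B^{2/5}$. Summing over $A$ bounds both expectations by $e^\Sigma\le2$.

(c) By Lemma 1, the inequality in property 1 fails at a given integer $b\in[0,3B]$ with probability at most $2e^{-\epsilon^4nB^2/36}$. On $[i,i+1]$, a convex function lies below its chord and above the extension of its chord on $[i+1,i+2]$. Since $G'\le3B\le\delta$, the bounds at integers imply property 1 with a larger constant.

Property 2 fails with probability at most $\Sigma^n+e^{-M^2/2}$. By the Gaussian tail bound and Markov's inequality, property 3 fails with probability at most $2e^{-M^2/2}+2e^{2B^2-BM}$. Since $\epsilon^4nB^2\ge BM/\epsilon$, a union bound finishes the proof. ∎

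#### Step 3: An upper bound on the density

**Lemma 3.** *For $b\in[b_0,B]$ and any Borel set $S\subset\mathbb R$, the first position satisfies*
$$\mathbb E\big[w_k(b)\,\mathbf 1\{\mathcal G,\ c_k(b)\le1,\ u_k(b)\in S\}\big]\le\pi_k\,\mathbb P\{b+\xi\in S\}\,e^{-D(b)+C\mathcal E}.$$

*Proof.* We work on the indicated event and bound $\Theta$ at each position.

By Lemma 1(b), property 1 holds for each $U_r$ with $r\le B$, with a larger constant. In particular, $f(r)\ge G(r)-C\delta$. Property 3 and convexity give $|g(b';U_r)|\le CBM$ for $|b'|\le2B$. Hence $f$ is $CM$-Lipschitz on $[b_0,B]$, and (8) at $r\pm B$ gives $|\bar u(r)|\le CM$.

Call $j$ *exceptional* at time $r$ if $u_j(r)>t_j+\epsilon^2B$, and *ordinary* otherwise. Split the sum $\bar u$ accordingly into $\bar u_e\ge0$ and $\bar u_o$. At the first position, omit $j=k$ from both parts. That term contributes at most $2Mc_k(b)\le2\mathcal E$ to $\Theta$.

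*Ordinary tokens.* Lemmas 1(a) and 2(a) give
$$\sum_{j\text{ ordinary}}\pi_je^{(r+h)u_j(r)}\le e^{g_n(r+h;U_r)}+ne^{G(r+h)+C\delta}\le e^{G(r+h)+C\delta}.$$
By Jensen's inequality and (6),
$$\bar u_o(r)\le h^{-1}\log\big(1+e^{G(r+h)-f(r)+C\delta}\big)\le G'(r+h)+C\epsilon B.\tag{11}$$
Also $\int_0^B(G'(r+h)-G'(r))\,\mathrm dr\le2hB$. Thus, on every interval $I\subset[b_0,b]$,
$$\int_I(N-1)\bar u_o\le\int_I(N-1)G'+C\mathcal E.\tag{12}$$

*Exceptional tokens.* Let $v=U_b^\perp$ at the first position and $v=U_b$ elsewhere. Put $v_j(r)=\langle v,e_j\rangle-c_j(b)+c_j(r)$. Then $v_j'=Nw_j$ and $|u_j-v_j|\le3\rho M\le\epsilon^2B/2$. In particular, $v_j>t_j$ whenever $j$ is exceptional. A token that is ever exceptional therefore satisfies
$$\int_{b_0}^bNw_ju_j\mathbf 1\{j\text{ exceptional}\}\le\tfrac12\big(\langle v,e_j\rangle^2-t_j^2\big)+\epsilon^2Bc_j(b).$$
Such a token has $\langle Z,e_j\rangle>t_j$ or $c_j(b)\ge\epsilon^2B/2$, so there are at most $n+2\bar N/\epsilon^2\le2n$ of them. By property 2, each has $\langle v,e_j\rangle\le t_j+3M$. Summing gives
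$$\int_{b_0}^bN\bar u_e\le\Xi(v)+\mathcal E.\tag{13}$$

*The first position.* Combine (12) and (13) with $f(b_0)\ge-C\delta$ and $b_0^2\le\delta$. This yields
$$\Theta\le f(b)-b^2/2-D(b)+\Xi(U_b^\perp)+C\mathcal E.$$
By (6), it follows that
$$w_k(b)\,\varphi(U_b)e^\Theta\le\pi_k\,\varphi(U_b-be_k)\,e^{\Xi(U_b^\perp)-D(b)+C\mathcal E}.\tag{14}$$

*The other positions.* We claim that
$$\Theta\le\Xi(U_b)+C\mathcal E.\tag{15}$$
Let $\tau$ be the last time in $[b_0,b]$ at which $f\le G+3\epsilon B^2$, or $\tau=b_0$ if there is none. Then $f(\tau)-f(b_0)\le\int_{b_0}^\tau G'+C\mathcal E$. By (12) and $G'(r)\le r$, the interval $[b_0,\tau]$ contributes at most $\int_{b_0}^\tau N\bar u_e+C\mathcal E$ to $\Theta$.

On $(\tau,b]$ we have $f(r)\ge G(r+h)+C\delta$, so the first inequality in (11) gives $\bar u_o\le1$. Put $h'=\epsilon^2B$. Applying (7) at $(r-h',U_{r-h'})$ and using $\|m\|\le1$ gives
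$$f(r)-f(r-h')\le h'\bar u(r)+\int_{r-h'}^rN(r')r'\,\mathrm dr'+2\kappa .$$
Integrate over $r\in[\tau+h',b]$ and divide by $h'$. The boundary terms cost $CMh'=C\mathcal E$, and $\kappa B/h'\le\mathcal E$. Hence
$$f(b)-f(\tau)\le\int_\tau^b(\bar u+Nr)\,\mathrm dr+C\mathcal E .$$
If $b-\tau<h'$, the same inequality follows from the Lipschitz bound on $f$ and from $|\bar u|\le CM$. Thus $(\tau,b]$ contributes at most $\int_\tau^bN\bar u_e+C\mathcal E$. Together with (13), this proves (15).

Insert (14) and (15) into (9), and integrate over the image of the event under the flow. Under the density $\varphi(u-be_k)$, the coordinate $\langle u,e_k\rangle$ has law $\mathcal N(b,1)$ and is independent of $u^\perp$. Lemma 2(b) completes the proof. ∎

#### Step 4: A lower bound on the probability

**Lemma 4.** *If $B\le\zeta(B)\le M$, then*
$$\log(1/q_k)\le\ell+D(B)+\tfrac12(\zeta(B)-B)^2+C\mathcal E.$$

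*Proof.* Let $\mathcal Y$ be the set of $Y\in\mathbb R^d$ that satisfy property 1, the bounds $|\langle Y,e_1\rangle|\le2$, $|\langle Y,e_k\rangle|\le2$ and $g(-B;Y)\le B^2$, and
$$g(b;Y)\le G(b)+2\epsilon^2\max(b,B)^2\quad\text{for all }b\ge0.\tag{16}$$
This set has Gaussian measure at least $1/2$. To check (16), apply (10) and concentration with deviation $\epsilon^2\max(b,B)^2$ at each integer $b$, then interpolate by convexity. The failure probabilities $e^{-\epsilon^4\max(b,B)^2/2}$ have a small sum. The bound on $g(-B;Y)$ follows from Markov's inequality.

Put $z_*=\zeta(B)+4\epsilon^2B$ and $\Lambda(r)=\int_{b_0}^rN$. Consider the states
$$U_B^{(1)}=Y^{(1)}+z_*e_k,\qquad U_B^{(i)}=Y^{(i)}+\Lambda(B)e_1\quad(i>1),\qquad Y^{(i)}\in\mathcal Y .$$
We show that they all lead to token $k$, and then bound their density from below.

*Forward from time $B$.* At the first position, for $b\ge B$, let
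$$A=\int_B^bN\ \ge b-B,\qquad\iota=\int_B^bN(1-w_k).$$
While $\iota\le1$, we have $u_k\ge z_*+A-4$, and $u_j\le\langle Y,e_j\rangle+\rho(z_*+A)+1$ for $j\ne k$. Since $\zeta(B)\ge B$ and $G'(r)\le r$,
$$-\ell+b\zeta(B)-G(b)\ge-(b-B)^2/2\ge-bA/2 .$$
By (6), (16) and $b\le B+A$, we obtain
$$\log\frac{w_k}{1-w_k}\ge b\big(2\epsilon^2B-\rho z_*-5\big)+bA\big(\tfrac12-\rho-2\epsilon^2\big)-4\kappa\ge\delta+A .$$
Therefore $\iota\le\int_0^\infty e^{-\delta-A}\,\mathrm dA<1$. By continuity the estimate holds for all $b\ge B$, and $w_k\to1$.

*Backward from time $B$.* At every position and every $r\le B$, the difference $U_r-Y$ is a combination of embeddings whose coefficients have total absolute value at most $3M$. Hence $g(-B;U_r)\le CBM$, and Lemma 1 gives $f(r)\ge G(r)-C\delta$. Applying (8) at $-B$ and at $0$ yields
$$\bar u(r)\ge\max\{-CM,\ (f(r)-2\kappa)/r\}.\tag{17}$$
Write $\mathrm{err}(r)=C\min(M,\delta/r)$. Splitting its integral at $B/n$ gives
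$$\int_0^B\mathrm{err}\le CMB/n+C\delta\log n\le C\epsilon B^2.$$

At the first position, running backward increases no coordinate by more than $\rho\bar NB$. Also $-\ell+b\zeta(B)\le G(b)$ on $[0,B]$, because equality holds at $B$ and $G'\le\zeta(B)$. With (16), this shows that $g(b;U_r)\le G(b)+C\delta$ for $0\le b\le B$. In particular $f(b_0)\le C\delta$.

For $r\ge h$, applying (8) at $r-h$ now gives $\bar u(r)\ge G'(r-h)-C\epsilon B$. For $r<h$, (17) gives $\bar u\ge-\mathrm{err}$. It follows that
$$\Theta\ge f(B)-B^2/2-D(B)-C\mathcal E.$$
Since $f(B)\ge-\ell+Bu_k(B)$, we conclude that
$$\varphi(U_B)e^\Theta\ge\pi_k\varphi(U_B-Be_k)e^{-D(B)-C\mathcal E}\ge\pi_k\varphi(Y)e^{-(\zeta(B)-B)^2/2-D(B)-C\mathcal E}.$$

At any other position, $u_1(r)\ge\Lambda(r)-2$, so $f(r)\ge r(\Lambda(r)-2)-\delta$. By (17), $\bar u\ge\Lambda-2-\mathrm{err}$. Moreover, $f(b_0)\le g(b_0;Y)+2b_0\bar NB\le C\mathcal E$. Hence
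$$\Theta\ge B\Lambda(B)+\int_{b_0}^B\big[(N-1)\Lambda-Nr\big]\mathrm dr-C\mathcal E=\tfrac12\Lambda(B)^2-C\mathcal E ,$$
and so $\varphi(U_B)e^\Theta\ge\varphi(Y)e^{-C\mathcal E}$.

Insert these bounds into (9) and integrate over $\mathcal Y^L$. ∎

#### Step 5: Combining the estimates

*Properties of $J$.* The function $\ell+G(b)-b^2$ decreases, and vanishes at some $b_*\in[\sqrt\ell,\sqrt{2\ell}]$. Since $D$ is nondecreasing, the infimum in (4) may be restricted to $b\le b_*$.

Put $\beta=\sqrt{N_1}$ and choose $b$ with $\zeta(b)=\beta b$. Then $b^2\ge\ell/\beta$, so $b>b_0$ for large $\ell$. Using $D(b)\le(\beta^2-1)(b^2/2-G(b))$, we obtain
$$J(\ell)\le\ell+(\beta-1)\big(\beta b^2-(\beta+1)G(b)\big)\le\beta\ell .$$
Together with $\zeta(b)\ge\ell/b$, this shows that a minimizer $b^\circ\le b_*$ exists and satisfies
$$b^\circ\le\zeta(b^\circ)\le3\sqrt{N_1\ell},\qquad b^\circ\ge\sqrt{\ell/(9N_1)}.\tag{18}$$
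For $\ell/2\le\ell'\le\ell$, inserting the minimizer for $\ell'$ into (4) gives $J(\ell)\le J(\ell')+O(\ell-\ell')$. Implied constants may now depend on $N_1$.

Take $\bar N=N_1$ and fix a small $\epsilon$. By (5), all $B\ge\sqrt{\ell/(9N_1)}$ are eventually admissible.

*Lower bound on $q_k$.* By (18), Lemma 4 applies with $B=b^\circ$. It gives $\log(1/q_k)\le J(\ell)+O(\epsilon\ell)$.

*Upper bound on $q_k$.* Put $\eta(b)=1/(2N(b)(1+b)^2)$, so that $\int N\eta\le1/2$. For an interval $I$, define
$$R(I)=\mathbb E\int_INw_k\,\mathbf 1\{c_k\le1,\ w_k\ge\eta\}\,\mathrm db .$$
If the output is $k$, then $c_k\to\infty$, and the inner integral over $[b_0,\infty)$ is at least $1/2$. Thus $q_k\le2R([b_0,\infty))$. The inner integral never exceeds one, so discarding an event costs at most its probability.

On $\mathcal G$, the condition $w_k(b)\ge\eta(b)$ and (6) imply $bu_k(b)\ge\ell+G(b)-C\delta$. For admissible $B$ with $C\delta<\ell$, Lemmas 2(c) and 3 therefore give
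$$R([b_0,B])\le e^{-BM/2}+e^{-J(\ell-C\delta)+C\mathcal E}.\tag{19}$$
Choose $B^2=200N_1\ell$. The right side is then at most $e^{-J(\ell)+O(\epsilon\ell)}$.

For later times, put $B_i=2^iB$ with $i\ge1$, and consider $b\in[B_i/2,B_i]$. If $\langle Z,e_k\rangle\le B_i/8$ and $c_k(b)\le1$, then $u_k(b)\le B_i/4\le b-B_i/4$. Lemma 3 with horizon $B_i$ yields
$$R([B_i/2,B_i])\le e^{-B_i^2}+e^{-B_i^2/128}+N_1B_ie^{-B_i^2/32+C\epsilon N_1B_i^2}\le e^{-B_i^2/200}.$$
These terms sum to at most $e^{-2N_1\ell}$, which is negligible. Hence $\log(1/q_k)\ge J(\ell)-O(\epsilon\ell)$. Letting $\epsilon\to0$ proves the theorem. ∎

### A.3 Proof of Corollary 1

We first show that
$$G(b)/b^2\to1/(2a)\qquad\text{as }b\to\infty\text{ with }b\le\sqrt{2\ell}.\tag{20}$$
For $\vartheta\in(1/a,1)$, subadditivity of $x\mapsto x^\vartheta$ and Jensen's inequality give
$$G(b)\le\vartheta b^2/2+\vartheta^{-1}\log\sum_j\pi_j^\vartheta .$$
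The last sum is bounded uniformly in $V$. This proves the upper bound in (20), and settles the case $a=\infty$.

For finite $a$, take $j=\lceil e^{b^2/(2a^2)}\rceil$, which is eventually at most $k$. Then
$$G(b)\ge\log\pi_j+b(\sqrt{2\log j}-C)=(1+o(1))\,b^2/(2a).$$

Now Theorem 1 applies, and $D(b)=(N_\infty-1)(b^2/2-G(b))+O(1)$. Write $b=x\sqrt\ell\le b_*$. By (18), we may keep $x$ bounded away from zero. By (20), uniformly on this range,
$$\frac{\ell+D(b)+\frac12(\zeta(b)-b)^2}{\ell}\to\frac1{2a}+\frac1{2x^2}+\frac{H^2x^2}2,\qquad H^2=N_\infty\Big(1-\frac1a\Big)+\frac1{4a^2}.$$
The limit is smallest at $x^2=1/H$. This point is feasible in the limit, because $H\ge1-1/(2a)=\lim\ell/b_*^2$. Hence $J(\ell)/\ell\to1/(2a)+H$.

For $a=\infty$ this limit is $\sqrt{N_\infty}$. For finite $a$ we have $\ell\sim a\log k$, so
$$a'=\tfrac12+\sqrt{\tfrac14+N_\infty a(a-1)}.\qquad∎$$

### A.4 Proof of Theorem 2

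**Step 1: Evaluating $J$.** Both schedules have $\lambda(s)\sim(s/\varsigma)^{-\omega_0}$. Therefore
$$N(b)\sim N_0b^\gamma,\qquad\gamma=\frac{2\omega_0}{1-\omega_0},\qquad N_0=\frac{1+\omega_0}{1-\omega_0}\,\varsigma^{-\gamma}.$$
Put $T=\ell^{2/(\gamma+4)}$ and $W=T^{\gamma+2}=\ell^{2/(2-\omega_0)}$. Then $T^2=o(\ell)$ and $\ell=o(W)$.

By (20) and convexity, $G'(xT)/T\to x/a$ for each $x>0$. Dominated convergence and the definition of $\zeta$ give
$$\frac{D(xT)}W\to\frac{(1-1/a)N_0x^{\gamma+2}}{\gamma+2},\qquad\frac{(\zeta(xT)-xT)_+^2}{2W}\to\frac1{2x^2}.$$
Both left sides are monotone in $x$, so the infimum of their sum converges as well. Thus
$$\frac{J(\ell)}W\to c_*:=\frac{2-\omega_0}2\big((1-1/a)N_0\big)^{\frac{1-\omega_0}{2-\omega_0}}.$$
The same limit holds for $J(\ell-o(\ell))/W$. Since $\ell\sim a\log k$, it remains to prove $\log(1/q_k)\sim c_*W$.

**Step 2: Lower bound on $q_k$.** Fix $x>0$, and take $B=xT$, $\epsilon=(\log\ell)^{-2}$ and $\bar N=\sup_{[b_0,B]}N$. Then $n$ is polynomial in $\ell$. Hence $n\le k$ and $\log(1/\pi_n)=O(\log\ell)$, so $B$ is eventually admissible. Moreover,
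$$\mathcal E=o(W),\qquad\delta=o(\ell),\qquad BM/W\to\infty,\qquad B\le\zeta(B)\le M .$$
Lemma 4, with $x$ the minimizer from Step 1, gives $q_k\ge e^{-(c_*+o(1))W}$.

**Step 3: Upper bound on $q_k$.** Now fix $x$ so large that eventually $D(B)\ge2c_*W$. The derivation of (19) used only Steps 1–3 of Appendix A.2, so
$$\mathbb P\{c_k(B)\ge1\}\le2R([b_0,B])\le e^{-(c_*+o(1))W}.$$

Suppose instead that $c_k(B)\le1$ and the output is $k$. Since $\int N\eta\le1/2$, there is a time $b\ge B$ with $c_k(b)\le2$ and $w_k(b)\ge\eta(b)$.

For orthonormal embeddings, every $u_j$ is nondecreasing. The ratio $g(b;v)/b$ is also nondecreasing in $b$, by convexity and $g(0;v)=0$. For large $B$, (6) then gives
$$\frac{f(B)}B\le\frac{f(b)}b\le u_k(b)+\frac{2\kappa+\log(1/\eta(b))}b\le u_k(B)+3 .$$
Hence $w_k(B)\ge\pi_ke^{-3B-2\kappa}$. By Markov's inequality and Lemma 3 with $S=\mathbb R$, this second case has probability at most
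$$e^{-BM/2}+e^{3B+2\kappa-D(B)+C\mathcal E}\le e^{-(2c_*+o(1))W}.$$
Adding the two cases gives $q_k\le e^{-(c_*+o(1))W}$. ∎
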